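# The Blockwise Complexity of Lagrangian Decomposition in Convex Programming and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's alternating minimization algorithm coordinates $k$ linearly coupled, strongly monotone blocks by solving a Lagrangian subproblem for every block at every iteration. We show that a randomized variant needs to solve each block essentially only as often as that block would require on its own. Suppose that the dual operator of block $i$ is known to be $1/L_i$-cocoercive and to have asymmetry angle $\theta_i\in[0,\pi/2]$. (A convex programming block has angle $0$, and $\pi/2$ is always admissible.) Suppose also that a multiplier exists and that the operator handled by the augmented Lagrangian is maximal monotone. Then a normalized mean square primal error $\varepsilon$ is reached with
$$O\big((L_i/\varepsilon)^{\pi/(2\pi-2\theta_i)}+\log(2L/\varepsilon)\big),\qquad L=L_1+\dots+L_k,$$
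expected subproblems of block $i$, for all $i$ at once. A corresponding linear rate holds when the remaining operator is strongly monotone. The constants are absolute; in particular they do not depend on $k$. For small $\varepsilon$ and unrestricted dimension, we prove that no randomized method which sees the blocks only through their subproblems can improve the order of the leading term, for any one block or for any weighted total.

KEY WORDS: decomposition, maximal monotone operator, alternating minimization, oracle complexity

## 1. Introduction

Decomposition by prices is meant for problems made of many blocks that interact only through shared resources. The model problem is

$$\text{Minimize }\ \sum_{i=1}^k f_i(x_i)+g(z)\qquad\text{subject to }\ \sum_{i=1}^k A_ix_i+Bz=b, \tag{1.1}$$

with each $f_i$ strongly convex. In equilibrium models, some blocks are described by variational inequalities instead of cost functions. In either case a multiplier $p^*\in\Re^r$ solves

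$$b\in\sum_{i=1}^k A_i\Phi_i(A_i^Tp^*)+B\Gamma(B^Tp^*). \tag{1.2}$$

Here $\Phi_i$ and $\Gamma$ give the responses to prices. For (1.1), $\Phi_i(a)$ minimizes the Lagrangian $f_i(x_i)-\langle a,x_i\rangle$. We refer to one evaluation of $\Phi_i$ as a *call* to block $i$, and we write $\Pi_i=A_i\Phi_iA_i^T$ and $\Psi=B\Gamma B^T$.

Tseng [25], extending Gabay [13], solves (1.2) by alternating a call to every block with an augmented Lagrangian step in $z$. If $\Pi_i$ is $1/L_i$-cocoercive and $L=\sum_iL_i$, the admissible stepsize can be as small as $2/L$. When $\Psi$ is strongly monotone with modulus $\mu$, every block is then called on the order of $L/\mu$ times per digit of accuracy. Thus each block pays for the number and the stiffness of the others. It also pays for their asymmetry, because the accelerated versions of the method [6, 14] require all blocks to come from cost functions.

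In this paper we show that none of these costs is necessary. We say that a monotone Lipschitz map *has angle* $\theta\in[0,\pi/2]$ if its Jacobian $J$ satisfies, almost everywhere,

$$\cos\theta\,\big|\langle Ju,v\rangle-\langle Jv,u\rangle\big|\le\sin\theta\,\big(\langle Ju,u\rangle+\langle Jv,v\rangle\big)\qquad\forall\,u,v. \tag{1.3}$$

Equivalently, the numerical range of $J$ lies in the sector of half-angle $\theta$. This is a differential relative of angle-boundedness [5]. Gradients of convex functions have angle $0$, and every monotone Lipschitz map has angle $\pi/2$. Let $\Pi_i$ have angle $\theta_i$, and put

$$\beta_i=2-2\theta_i/\pi\in[1,2].$$

After a start-up phase, our algorithm calls block $i$ on the order of

$$1+(L_i/\mu)^{1/\beta_i} \tag{1.4}$$

times per digit, in expectation. No data of any other block appear in (1.4). For $L_i\ge\mu$ we show that this many calls are needed in high dimension even when the other blocks are absent, and that the requirements of different blocks add up. We also obtain the corresponding upper and lower bounds for the primal error when $\Psi$ is only maximal monotone.

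These results should be compared with three lines of earlier work.

First, randomized methods are known for blocks that are all of one extreme type. When every $\theta_i=0$, total counts of order $k+\sqrt{kL/\mu}$ are given in [1, 17]. Sampling by square roots gives sums of the form $\sum_i(1+\sqrt{L_i/\mu})$ for coordinate and proximal block methods [3, 8], and lower bounds are given in [26]. When every $\theta_i=\pi/2$, methods of SAGA type give $k+L/\mu$ [10, 12]. We do not claim the order of (1.4) as new in these two cases.

Second, sums of gradients and general monotone maps are treated in [9, 18], where both parts are called at every iteration. Sliding methods [15, 16] separate the counts. These methods recognize only the two extreme angles. Moreover, no deterministic method can attain (1.4) with an absolute constant, since on $k$ convex blocks with equal constants it loses a factor of order $\sqrt k$ [26].

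Third, for one linear operator, intermediate rates are governed by polynomial approximation on the spectrum [21]. This theory gives local results for smooth nonlinear maps [4]. The exponent $\beta$ is the one it associates with a corner of opening $2\theta$. Our subject is the simultaneous attainment of these exponents by any number of nonlinear blocks of different types.

The algorithm gives each block a private filter, which averages the prices that the block receives and extrapolates its responses. A filter advances only when its block is sampled. It satisfies an inequality along every input sequence, and this is why blocks running at unrelated speeds can be combined without loss. The sampling scheme follows [12, 17]. The inequality is a multiplier inequality in the sense of Zames and Falb [27] (see also [19]). We derive it by an extension to a half-plane, in the spirit of [7], followed by a Wiener–Hopf factorization as for random walks [24].

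Section 2 contains the algorithm and the upper bounds, and §3 the lower bounds. In §4 we apply the results to convex programs and variational inequalities. In §5 we let some blocks use an augmented Lagrangian. Two longer proofs are placed in the appendices.

Throughout, norms are Euclidean and $C$ denotes a positive absolute constant, not always the same one. A map $F$ is *$\sigma$-cocoercive* if $\langle F(a)-F(a'),a-a'\rangle\ge\sigma\|F(a)-F(a')\|^2$ for all $a,a'$. The monotone matrices satisfying (1.3) form a closed convex cone that grows with $\theta$. Membership is preserved by inversion and by $J\mapsto AJA^T$. It follows also that mollification, and locally uniform convergence to a Lipschitz map, preserve the angle.

## 2. A Splitting Algorithm with One Filter per Block

We work under the following assumption.

**Assumption A:**

(a) Eq. (1.2) has a solution, and $\Psi$ is maximal monotone.

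(b) Each $\Phi_i$ is defined everywhere and is $\sigma_i$-cocoercive, with $\sigma_i>0$. The positive number $L_i$ satisfies $L_i\ge\|A_i\|^2/\sigma_i$.

(c) Each $\Pi_i$ has angle $\theta_i$.

Part (b) is the strong monotonicity of $\Phi_i^{-1}$ assumed in [25], and it makes $\Pi_i$ $1/L_i$-cocoercive. Part (c) is no restriction if $\theta_i=\pi/2$. Maximality of $\Psi$ holds, for example, if $\Gamma$ is maximal monotone and the range of $B^T$ meets the relative interior of its domain ([23], Theorem 12.43). The vectors $x_i^*=\Phi_i(A_i^Tp^*)$ do not depend on the solution $p^*$ ([25], §2).

We first define the filter for an angle $\theta$ and an integer $N\ge1$. Let $\delta=1/N$, $\rho=e^\delta$, and

$$m(\omega)=\sqrt{\delta^2+\omega^2\sin^2\theta}+\mathrm i\,\omega\cos\theta,\qquad w(\omega)=\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2,$$

$$\Lambda(\omega)=\rho+\delta+|1-\rho e^{\mathrm i\omega}|^2-\sum_{n\in\mathbb Z}\frac{w(\omega+2\pi n)}{1+m(\omega+2\pi n)}. \tag{2.1}$$

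Write $\log\Lambda(\omega)=\sum_n\ell_ne^{-\mathrm in\omega}$, and set

$$P(\zeta)=\exp\sum_{n\ge1}\ell_n\zeta^n,\qquad Q(\zeta)=\exp\sum_{n\ge1}\ell_{-n}\zeta^n,$$

$$\sum_{l\ge0}a_l\zeta^l=\frac{P(1/\rho)}{P(\zeta/\rho)},\qquad\sum_{l\ge0}g_l\zeta^l=\frac{Q(\zeta/\rho)}{Q(1/\rho)}. \tag{2.2}$$

Appendix A shows that these definitions make sense. Both sequences sum to one, with $a_l\ge0$ for all $l$ and $g_l\le0$ for $l\ge1$.

The filter for a map $\Pi$ is started at a point $q_0$ and receives inputs $y_1,y_2,\dots$. With $y_j=q_j=q_0$ and $v_j=\Pi(q_0)$ for $j\le0$, it computes

$$q_j=\sum_{l\ge0}a_ly_{j-l},\qquad v_j=\sum_{l\ge0}g_l\Pi(q_{j-l}). \tag{2.3}$$

Since the past is constant, these are finite computations. Each input costs one evaluation of $\Pi$. The following property is proved in Appendix A.

**Proposition 1** There is an absolute integer $K\ge4$ with the following property. Let $\Pi$ be $1/L$-cocoercive with angle $\theta$, and let $\beta=2-2\theta/\pi$. For an arbitrary point $p^*$, put $e(q)=\langle\Pi(q)-\Pi(p^*),q-p^*\rangle$. Then, for every $n\ge0$ and all $q_0,y_1,\dots,y_n$,

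$$\sum_{j=1}^n\langle v_j-\Pi(p^*),y_j-p^*\rangle+\frac N2e(q_0)\ \ge\ \frac1K\sum_{j=1}^n\Big[e(q_j)+\frac{N^{\beta-1}}L\|v_j-v_{j-1}\|^2\Big]. \tag{2.4}$$

The algorithm proceeds in stages. Between stages it keeps a multiplier $p$ and, for each block, a point $q_i$ together with $x_i=\Phi_i(A_i^Tq_i)$. Initially $p=q_1=\dots=q_k=p_0$, where $p_0$ is arbitrary.

A stage has parameters $\mu>0$ and $\lambda\in\{0,\mu\}$. Put

$$N_i=\big\lceil(L_i/\mu)^{1/\beta_i}\big\rceil,\qquad\bar N=\sum_iN_i,\qquad c=\frac2{K\mu\bar N},\qquad H=K^2\bar N.$$

For each $i$, start a new filter for $\Pi_i$ at $q_i$, with parameters $(\theta_i,N_i)$. Let $q_i(t)$ and $v_i(t)$ denote its latest values at the beginning of step $t$. Set $s(0)=p$. Step $t$ first finds the unique $p(t)$ with

$$s(t)-p(t)\in c\Big[\sum_iv_i(t)+\Psi(p(t))-b+\lambda(p(t)-p_0)\Big]. \tag{2.5a}$$

It then draws an index $i=i(t)$ with probability $N_i/\bar N$, independently of the past. It feeds $p(t)$ to filter $i$ alone and sets

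$$s(t+1)=p(t)-c\,\frac{\bar N}{N_i}\big(v_i(t+1)-v_i(t)\big). \tag{2.5b}$$

The stage ends at an independent time $T$, uniform on $\{0,\dots,H-1\}$. It returns $p(T)$, the points $q_i(T)$, and the associated $x_i$.

Notice that (2.5a) is an ordinary augmented Lagrangian step. With $c'=c/(1+c\lambda)$, $s'=(s(t)+c\lambda p_0)/(1+c\lambda)$ and $V=\sum_iv_i(t)$, it reads

$$z\in\Gamma\big(B^T[s'-c'(V+Bz-b)]\big),\qquad p(t)=s'+c'(b-V-Bz).$$

Thus the algorithm uses the same two kinds of subproblem as [25].

**Proposition 2** Let Assumption A hold. Let $L=\sum_iL_i$, and let $R$ be the distance from $p_0$ to the solution set $P^*$ of (1.2).

(a) Run stage $n=0,1,\dots$ with $\mu=\lambda=2^{-n}L$. Then the returned $x_i$ converge to $x_i^*$ with probability one. For $\varepsilon\in(0,L]$, after $\lceil\log_2(2KL/\varepsilon)\rceil$ stages,

$$\mathbb E\sum_i\sigma_i\|x_i-x_i^*\|^2\le\varepsilon R^2, \tag{2.6}$$

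and the expected number of calls to block $i$ is at most
$$C\big[(L_i/\varepsilon)^{1/\beta_i}+\log(2L/\varepsilon)\big].$$

(b) Suppose that $\Psi$ is strongly monotone with modulus at least a known $\mu\in(0,L]$. For $\varepsilon\in(0,1/2]$, a suitable sequence of stages gives

$$\mathbb E\|p-p^*\|^2\le\varepsilon R^2, \tag{2.7}$$

and the expected number of calls to block $i$ is at most
$$C\big[(1+(L_i/\mu)^{1/\beta_i})\log(1/\varepsilon)+\log(2L/\mu)\big].$$

(c) Suppose instead that, for a known $\mu\in(0,L]$, we have $\mu\,\mathrm{dist}(p,P^*)\le\|u\|$ whenever $u\in\sum_i\Pi_i(p)+\Psi(p)-b$. For $\varepsilon\in(0,1/2]$, repeated use of (b) gives $\mathbb E\,\mathrm{dist}(p,P^*)^2\le\varepsilon R^2$, and the expected number of calls to block $i$ is at most
$$C\big[(L_i/\mu)^{1/\beta_i}+\log(2L/\mu)\big]\log(1/\varepsilon).$$

**Proof:** Let $p^*$ be the solution nearest to $p_0$. A hat denotes subtraction of $p^*$ from a multiplier, or of $\Pi_i(p^*)$ from an output of filter $i$. Define

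$$e_i(q)=\langle\Pi_i(q)-\Pi_i(p^*),q-p^*\rangle,\qquad W=\mu\|\hat p\|^2+\sum_ie_i(q_i).$$

Consider one stage, with its input fixed. Suppose that either $\lambda=\mu$, or $\lambda=0$ and $\Psi$ has modulus at least $\mu$. We claim that the input value $W$ and the output value $W'$ satisfy

$$\mathbb EW'\le W/4+K\lambda R^2/2. \tag{2.8}$$

For the analysis, let the stage run for all $H$ steps. Take the inner product of (2.5a) with $\hat p(t)$. We have $b-\sum_i\Pi_i(p^*)\in\Psi(p^*)$ and $2\langle p-p_0,\hat p\rangle\ge\|\hat p\|^2-R^2$. Hence, in both cases,

$$\frac{\|\hat s(t)\|^2-\|\hat p(t)\|^2}{2c}\ge\sum_l\langle\hat v_l(t),\hat p(t)\rangle+\frac\mu2\|\hat p(t)\|^2-\frac\lambda2R^2 .$$

With $i=i(t)$ and $\Delta(t)=v_i(t+1)-v_i(t)$, (2.5b) gives

$$\frac{\|\hat p(t)\|^2-\|\hat s(t+1)\|^2}{2c}=\frac{\bar N}{N_i}\Big[\langle\Delta(t),\hat p(t)\rangle-\frac{\|\Delta(t)\|^2}{K\mu N_i}\Big].$$

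The sum over $l$ above is the conditional mean of $(\bar N/N_i)\langle\hat v_i(t),\hat p(t)\rangle$. We add the two relations, take expectations, and sum over $t<H$:

$$\frac\mu2\sum_t\mathbb E\|\hat p(t)\|^2+\sum_i\frac{\bar N}{N_i}\,\mathbb E\sum_{t:\,i(t)=i}\Big[\langle\hat v_i(t+1),\hat p(t)\rangle-\frac{\|\Delta(t)\|^2}{K\mu N_i}\Big]\le\frac{K\bar N}4\mu\|\hat s(0)\|^2+\frac{H\lambda R^2}2. \tag{2.9}$$

The choice of $N_i$ gives $1/(\mu N_i)\le N_i^{\beta_i-1}/L_i$. Therefore Proposition 1 shows, along every sample path, that the inner sum for block $i$ is at least

$$\frac1K\sum_{t:\,i(t)=i}e_i(q_i(t+1))-\frac{N_i}2e_i(q_i(0))\ \ge\ \frac1K\sum_{t:\,i(t)=i}e_i(q_i(t))-N_ie_i(q_i(0)).$$

The second inequality shifts the sum by one call and uses $e_i\ge0$. Since $q_i(t)$ is determined before $i(t)$ is drawn,

$$\frac{\bar N}{N_i}\,\mathbb E\sum_{t:\,i(t)=i}e_i(q_i(t))=\sum_t\mathbb E\,e_i(q_i(t)).$$

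Substituting in (2.9) and using $K\ge4$, we obtain

$$(H/K)\,\mathbb EW'\le(K\bar N/4)\,W+H\lambda R^2/2.$$

This is (2.8), because $H=K^2\bar N$.

To prove (a), let $\mu_n=2^{-n}L$, and let $W_n$ be the input value of stage $n$, formed with $\mu_n$. Then $W_0\le2LR^2$. By (2.8) and induction,

$$\mathbb EW_n\le2K\mu_nR^2. \tag{2.10}$$

Since $e_i(q_i)\ge\sigma_i\|x_i-x_i^*\|^2$, this gives (2.6). Since $\sum_n\mathbb EW_n<\infty$, it also gives convergence with probability one. Stage $n$ calls block $i$ at most $K^2(1+(L_i/\mu_n)^{1/\beta_i})$ times in expectation. The powers here grow geometrically with ratio at least $\sqrt2$, and summing them gives the stated count.

To prove (b), run the first $n=\lceil\log_2(L/\mu)\rceil$ stages of (a), so that $\mu/2<\mu_n\le\mu$. Then run $n'$ stages with parameters $\mu_n$ and $\lambda=0$. By (2.8) and (2.10), $\mathbb E\|\hat p\|^2\le2K4^{-n'}R^2$. It suffices to take $n'=\lceil\log_4(2K/\varepsilon)\rceil$.

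To prove (c), fix $p$ and let $d=\mathrm{dist}(p,P^*)$. Let $p'$ solve (1.2) with $\Psi$ replaced by $\Psi+\mu(\cdot-p)$. Monotonicity gives $\mathrm{dist}(p',P^*)^2+\|p-p'\|^2\le d^2$, and the hypothesis gives $\mathrm{dist}(p',P^*)\le\|p-p'\|$. Hence $\mathrm{dist}(p',P^*)\le d/\sqrt2$. Apply (b) to the modified problem, starting at $p$, with accuracy $1/100$. The root mean square distance of the output from $P^*$ is at most $(1/\sqrt2+1/10)d\le0.81d$. Repeating this $O(\log(1/\varepsilon))$ times proves (c). Q.E.D.

Part (c) applies whenever $\sum_i\Pi_i+\Psi$ is strongly monotone, so it covers both cases of linear convergence in [25].

The bounds count subproblems. A stage takes one $z$-step per block call, plus one, so the method is intended for problems whose $z$-step is cheap. Each filter stores its inputs and responses for one stage. The numbers $L_i$ and $\theta_i$ must be known, and we have not optimized $K$. In part (a) we make no claim that $p$ or $z$ converges.

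## 3. Lower Bounds for Randomized Methods

We now consider any randomized method that knows all the data except the maps $\Phi_i$. It may evaluate these at arbitrary points, and all other computation is free. It is required to stop with probability one. Let $T_i$ be its number of calls to block $i$, and let one such call cost $w_i$.

**Proposition 3** There are absolute constants $\varepsilon_0,c_0>0$ with the following property. Fix $k$, constants $L_i>0$, angles $\theta_i\in[0,\pi/2]$, and weights $w_i\ge0$, not all zero. Consider problems of all dimensions that satisfy Assumption A with these $L_i$ and $\theta_i$.

(a) Let $0<\varepsilon\le\varepsilon_0L_i$ for every $i$ with $w_i>0$. If a method achieves (2.6) on all these problems, then on one of them
$$\mathbb E\sum_iw_iT_i\ge c_0\sum_iw_i(L_i/\varepsilon)^{1/\beta_i}.$$

(b) Let $0<\varepsilon\le\varepsilon_0$, and let $0<\mu\le L_i$ for every $i$ with $w_i>0$. If a method achieves (2.7) on all these problems with $\Psi=\mu I$, then on one of them
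$$\mathbb E\sum_iw_iT_i\ge c_0\sum_iw_i(L_i/\mu)^{1/\beta_i}\log(1/\varepsilon).$$

The algorithm of §2 does not depend on the weights. In these ranges it is therefore optimal for all weights simultaneously, up to an absolute factor and the additive logarithms. The proof uses the following lemma, established in Appendix B.

**Lemma 1** Let $\theta\in[0,\pi/2]$, $\beta=2-2\theta/\pi$, $0<\eta\le1/2$, and $\varepsilon'>0$. In some dimension there are a random vector $u_1$ and a random $1/9$-cocoercive map $F$ of angle $\theta$ with the following properties. The solution $p^\circ$ of $F(p)+18\eta p=u_1$ has a nonrandom positive norm. Every randomized method that is given $u_1$, makes $T$ calls to $F$, and returns $\tilde p$ satisfies

$$\mathbb E\|\tilde p-p^\circ\|^2\ge\|p^\circ\|^2\Big(\mathbb E\,e^{-C(T+1)\eta^{1/\beta}}-\varepsilon'\Big).$$

**Proof of Proposition 3:** Blocks with $w_i=0$ are given $A_i=0$ and ignored. We begin with (b). Put

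$$n_i=(L_i/\mu)^{1/\beta_i}\ge1,\qquad Z=\sum_iw_in_i.$$

Apply Lemma 1 independently for each block, with $\eta_i=\mu/(2L_i)$ and $\varepsilon'=\varepsilon$, to obtain $F_i$, $u_{1i}$ and $p_i^\circ$. Choose $\kappa_i>0$ with $\|\kappa_ip_i^\circ\|^2=w_in_i/Z$.

Let $\Re^r$ be the product of the resulting spaces, and let $A_i$ embed the $i$th factor. Set $B=I$, $\Gamma=\mu I$, $p_0=0$, $\sigma_i=1/L_i$, and

$$\Phi_i(a)=(L_i\kappa_i/9)\,F_i(a/\kappa_i),\qquad b=\sum_i(L_i\kappa_i/9)\,A_iu_{1i}.$$

Assumption A holds, the solution has components $\kappa_ip_i^\circ$, and $R=1$. For each $i$ we may regard the other blocks as part of the method's randomness. Lemma 1 and Jensen's inequality then give

$$2\varepsilon\ \ge\ \sum_i\frac{w_in_i}Z\,\mathbb E\,e^{-C(T_i+1)/n_i}\ \ge\ \exp\Big(-C-\frac CZ\,\mathbb E\sum_iw_iT_i\Big).$$

If $\varepsilon$ is at most a small absolute constant $\varepsilon_1$, this is the bound in (b), averaged over the random problem. Hence the bound holds for at least one problem.

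For (a), let $\varepsilon_0=\varepsilon_1/2$, $\mu=\varepsilon/\varepsilon_1$ and $L_i'=L_i/2\ge\mu$. Construct the problem above with $L_i'$ in place of $L_i$. Then set $B=0$, and replace $A_i$ and $\Phi_i$ by

$$\big[\,A_i\quad\sqrt{\mu/L_i'}\,A_i\,\big]\qquad\text{and}\qquad(a',a'')\mapsto(\Phi_i(a'),L_i'a'').$$

Eq. (1.2) is unchanged. Assumption A holds with $\sigma_i=1/L_i'$, because $L_i'+\mu\le L_i$. The second component of $x_i^*$ is $\sqrt{\mu L_i'}$ times the $i$th component of $p^*$. Thus an output satisfying (2.6) yields one satisfying (2.7) with accuracy $\varepsilon/\mu=\varepsilon_1$. The preceding estimate now gives (a), after decreasing $c_0$. Q.E.D.

## 4. Application to Separable Convex Programming and Variational Inequalities

Suppose that block $i$ is given, as in (1.1), by a closed proper function $f_i$ such that $f_i-\sigma_i\|\cdot\|^2/2$ is convex. Then $\Phi_i$ is the gradient of the conjugate of $f_i$. Hence Assumption A (b), (c) hold for this block with $\theta_i=0$.

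Suppose instead that the response of block $i$ to a price $a$ is the point $x\in X_i$ satisfying

$$\langle G_i(x)-a,\,x'-x\rangle\ge0\qquad\forall\,x'\in X_i, \tag{4.1}$$

where $X_i$ is a nonempty closed convex set. Blocks of this kind arise from linearly constrained variational inequalities ([25], §7). Neither $X_i$ nor $A_i$ increases the angle.

**Proposition 4** Let $G_i$ be Lipschitz with constant $M_i$ on the whole space and strongly monotone with modulus $\sigma_i$. If $G_i$ has angle $\theta_i$, then the block (4.1) satisfies Assumption A (b), (c) with the same $\sigma_i$ and $\theta_i$. One may always take $\theta_i=\arccos(\sigma_i/M_i)$.

**Proof:** We drop the index. Cocoercivity of $\Phi$ follows by adding two instances of (4.1). Let $P_X$ be the projection on $X$, and set

$$\Phi_\tau=\big(G+(I-P_X)/\tau\big)^{-1},\qquad\tau>0.$$

The map being inverted is bi-Lipschitz. It has angle $\theta$, since $I-P_X$ is the gradient of a convex function. Hence $\Phi_\tau$ has angle $\theta$, and it is $1/\sigma$-Lipschitz.

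Let $x=\Phi(a)$ and $x_\tau=\Phi_\tau(a)$, and put $u=a-G(x)$ and $u_\tau=a-G(x_\tau)$. These two vectors are normal to $X$ at $x$ and at $P_Xx_\tau=x_\tau-\tau u_\tau$, respectively. Therefore

$$\sigma\|x_\tau-x\|^2\le-\langle u_\tau-u,x_\tau-x\rangle\le-\tau\langle u_\tau-u,u_\tau\rangle\le\tau\|u\|^2/4.$$

Thus $\Phi_\tau\to\Phi$ pointwise, hence locally uniformly, and $\Phi$ has angle $\theta$. Mollifying $\Phi$ and passing to the limit shows the same for $A\Phi A^T$.

Finally, the numerical range of a Jacobian of $G$ has real part at least $\sigma$ and modulus at most $M$. This gives the last assertion. Q.E.D.

Proposition 2 therefore applies, under Assumption A (a), to any mixture of the two kinds of block. Every convex programming block receives the exponent $1/2$, however many asymmetric blocks share its constraints. Every block covered by Proposition 4 receives an exponent below $1$.

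## 5. Augmented Lagrangian Blocks are a Special Case

Tseng [25] contrasts his method with the alternating direction method of multipliers, which adds a quadratic term to the $x$-subproblem. In our algorithm this choice can be made block by block. Suppose that block $i$ can solve the augmented subproblem, and replace its filter by

$$x_j=\Phi_i\Big(A_i^T\Big[y_j-\frac{N_i}{L_i}(A_ix_j-v_{j-1})\Big]\Big),\qquad v_j=A_ix_j. \tag{5.1}$$

Here $j$ counts the calls to this block, $q_j$ is the bracketed vector, and $v_0=\Pi_i(q_0)$. This is a proximal block step of the type used in [8, 11]. It is well defined because $\Pi_i$ is maximal monotone.

**Proposition 5** If any set of blocks uses (5.1), then Proposition 2 remains true with $\beta_i=2$ for those blocks, whatever their angles.

**Proof:** The proof of Proposition 2 uses no property of the filter coefficients other than (2.4). Let $\tau=N_i/L_i$. Since $y_j=q_j+\tau(v_j-v_{j-1})$ and $v_j=\Pi_i(q_j)$,

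$$\sum_{j=1}^n\langle\hat v_j,\hat y_j\rangle\ge\sum_{j=1}^n\Big[e_i(q_j)+\frac\tau2\|v_j-v_{j-1}\|^2\Big]-\frac\tau2\|\hat v_0\|^2.$$

Cocoercivity gives $\tau\|\hat v_0\|^2\le N_ie_i(q_0)$. Thus (2.4) holds with $\beta=2$. Q.E.D.

By Proposition 3, a block of positive angle cannot in general reach the exponent $1/2$ with ordinary Lagrangian subproblems. The quadratic term removes the effect of the block's asymmetry from the count. Proposition 3 gives no lower bound for blocks that use (5.1).

## Appendix A

In this appendix we prove Proposition 1. Both sequences in (2.2) sum to one, so we may translate and assume that $p^*=0$ and $\Pi(0)=0$. Fourier transforms use the kernel $e^{-\mathrm i\omega s}$. Let $\mathcal M$ be the Fourier multiplier on the line with symbol $m$. Note that $\operatorname{Re}m>0$ and $|m(\omega)|^2=\delta^2+\omega^2$.

*Step 1: an inequality for curves.* For $\xi\in H^1(\Re;\Re^r)$, put $\phi(s)=e^{\delta s}\Pi(e^{-\delta s}\xi(s))$. We claim that

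$$\langle\phi,\mathcal M\xi\rangle_{L^2}\ge0. \tag{A.1}$$

The map $\xi\mapsto\phi$ is Lipschitz on $L^2$, and $\|\phi(s)\|\le L\|\xi(s)\|$. By density, mollification and dominated convergence, we may assume that $\Pi$ is smooth, that $\theta>0$, and that the transform $\mathcal F\xi$ is smooth with compact support. For $\tau\ge0$, define

$$\nu(\omega)=\frac{\delta\cos\theta+\sqrt{\delta^2+\omega^2\sin^2\theta}}{\sin\theta},\qquad X(s,\tau)=\frac1{2\pi}\int e^{(\mathrm i\omega-\delta)s-\nu(\omega)\tau}\,\mathcal F\xi(\omega)\,d\omega.$$

Let $Y=\Pi(X)$ and, with letter subscripts denoting derivatives,

$$U_1=\sin\theta\,X_s+\cos\theta\,X_\tau,\qquad U_2=\sin\theta\,X_\tau-\cos\theta\,X_s.$$

The function $\nu$ satisfies the two identities

$$(\nu^2-\omega^2-\delta^2)\sin\theta=2\delta\nu\cos\theta,\qquad\nu\sin\theta+(\mathrm i\omega-\delta)\cos\theta=m(\omega).$$

They give, respectively,

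$$(e^{2\delta s}U_1)_s+(e^{2\delta s}U_2)_\tau=0,\qquad -U_2(s,0)=e^{-\delta s}(\mathcal M\xi)(s).$$

Let $J$ be the Jacobian of $\Pi$ at $X$. The planar field $e^{2\delta s}(\langle Y,U_1\rangle,\langle Y,U_2\rangle)$ then has divergence

$$e^{2\delta s}\Big[\sin\theta\big(\langle JX_s,X_s\rangle+\langle JX_\tau,X_\tau\rangle\big)+\cos\theta\big(\langle JX_s,X_\tau\rangle-\langle JX_\tau,X_s\rangle\big)\Big],$$

which is nonnegative by (1.3). Since $\nu$ is smooth and $\nu\ge\delta$, the function $e^{\delta s}X$ and its first derivatives are $O((1+|s|)^{-2}e^{-\delta\tau/2})$. Hence no flux escapes to infinity. The outward flux through $\tau=0$ is the left side of (A.1), and the claim follows.

*Step 2: an inequality for sequences.* For any two-sided sequence write $\tilde q_j=\rho^jq_j$. Suppose that $\tilde q\in\ell^2$, and put $u_j=\Pi(q_j)$, so that $\tilde u\in\ell^2$. Let $\bar q$ and $\bar u$ be the step functions equal to $\tilde q_j$ and $\tilde u_j$ on $[j,j+1)$. Take $\xi=(I+\mathcal M)^{-1}\bar q$, which lies in $H^1$.

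For $s\in[j,j+1)$, apply monotonicity to the points $q_j$ and $\rho^{-s}\xi(s)$, and multiply by $\rho^{j+s}$. This gives

$$\rho^{s-j}\langle\bar u,\bar q\rangle+\rho^{j-s}\langle\phi,\xi\rangle\ge\langle\bar u,\xi\rangle+\langle\phi,\bar q\rangle.$$

Both inner products on the left are nonnegative, so we may raise their coefficients to $\rho$ and $1$. Integrating and using (A.1),

$$\rho\langle\bar u,\bar q\rangle_{L^2}-\langle\bar u,\xi\rangle_{L^2}\ge\langle\phi,\bar q-\xi\rangle_{L^2}=\langle\phi,\mathcal M\xi\rangle_{L^2}\ge0.$$

By Plancherel's theorem, the form $\langle\bar u,\xi\rangle_{L^2}$ in $(\tilde u,\tilde q)$ has the series in (2.1) as its symbol. The form $\sum_j\rho^{2j}\langle u_j-u_{j-1},q_j-q_{j-1}\rangle$ has symbol $S(\omega)=|1-\rho e^{\mathrm i\omega}|^2$. Write $\Lambda$ also for the convolution with symbol (2.1). Cocoercivity now gives

$$\langle\tilde u,\Lambda\tilde q\rangle_{\ell^2}\ge\sum_j\rho^{2j}\Big[\delta\,e(q_j)+\frac1L\|u_j-u_{j-1}\|^2\Big]. \tag{A.2}$$

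*Step 3: factorization.* We have

$$\frac1{1+m(\omega)}=\int_0^\infty e^{-\tau}\,e^{-\mathrm i\tau\omega\cos\theta}\,e^{-\tau\sqrt{\delta^2+\omega^2\sin^2\theta}}\,d\tau.$$

The function $x\mapsto e^{-\tau\sqrt x}$ is the Laplace transform of a probability measure. So the last factor is a positive mixture of Gaussians in $\omega$, or a constant if $\theta=0$. Hence $(I+\mathcal M)^{-1}$ is convolution with a finite nonnegative measure.

It follows that $\Lambda(\omega)=\sum_n\lambda_ne^{-\mathrm in\omega}$ with real summable coefficients and $\lambda_n\le0$ for $n\ne0$. Put $\omega_n=\omega+2\pi n$. Since $\sum_nw(\omega_n)=1$,

$$\Lambda(\omega)=(\rho-1)+\delta+S(\omega)+\sum_nw(\omega_n)\frac{m(\omega_n)}{1+m(\omega_n)}. \tag{A.3}$$

In particular $\operatorname{Re}\Lambda>0$. Thus $\Lambda=\lambda_0(1-\varphi)$, where $\varphi$ has nonnegative coefficients with sum less than one. Expanding $\log(1-\varphi)$ shows that $(\ell_n)$ is real and summable, with $\ell_n\le0$ for $n\neq0$. Consequently $P$, $1/P$ and $Q$ have summable coefficients, those of $1/P$ are nonnegative, and

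$$\Lambda(\omega)=e^{\ell_0}P(e^{-\mathrm i\omega})Q(e^{\mathrm i\omega}). \tag{A.4}$$

Divide (A.4) by $P(e^{-\mathrm i\omega})$ and compare the coefficients of $e^{\mathrm in\omega}$ for $n\ge1$. We find that all nonconstant coefficients of $Q$ are nonpositive. As $Q(0)=1$ and $Q(1)>0$,

$$|Q(\zeta)|\le2\qquad\text{for }|\zeta|\le1. \tag{A.5}$$

*Step 4: size of the factors.* Let $\psi=\pi/2-\theta$ and $0<\omega\le\pi$. We have $|m/(1+m)|\le1$ everywhere, and

$$1-w(\omega)\le\frac{\omega^2}{12},\qquad\Big|\frac{m(\omega)}{1+m(\omega)}-m(\omega)\Big|\le\delta^2+\omega^2,\qquad|m(\omega)-e^{\mathrm i\psi}\omega|\le\delta.$$

Also $\rho-1\le2\delta$, and $S(\omega)$ lies between two positive absolute multiples of $\delta^2+\omega^2$. Hence (A.3) gives $|\Lambda(\omega)-e^{\mathrm i\psi}\omega|\le C(\delta+\omega^2)$. Therefore

$$|\Lambda(\omega)|\le C|1-e^{\mathrm i\omega}/\rho|,\qquad|\arg\Lambda(\omega)-\psi|\le C(\omega+\delta/\omega). \tag{A.6}$$

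Put $P_1=P(1/\rho)$, $Q_1=Q(1/\rho)$ and $\Theta=e^{\ell_0}P_1Q_1$. Then $\ell_0$ is the mean of $\log|\Lambda|$, and $\log\Theta$ is its Poisson integral at $1/\rho$. Since $\log|1-\zeta/\rho|$ is harmonic on the closed disc, (A.6) gives

$$e^{\ell_0}\le C,\qquad\Theta\le C(1-\rho^{-2})\le2C\delta. \tag{A.7}$$

Next, $\arg\Lambda(\omega)=\sum_{n\ge1}(\ell_{-n}-\ell_n)\sin n\omega$ and $\sum_{n\ge1}\rho^{-n}\sin n\omega=\rho\sin\omega/S(\omega)$. Hence

$$\log\frac{Q_1}{P_1}=\frac2\pi\int_0^\pi\arg\Lambda(\omega)\,\frac{\rho\sin\omega}{S(\omega)}\,d\omega.$$

The kernel has integral $\log\frac{\rho+1}{\rho-1}\ge\log N$. By (A.6), replacing $\arg\Lambda$ by $\psi$ causes an error of at most

$$C\int_0^\pi\frac{\omega^2+\delta}{\omega^2+\delta^2}\,d\omega\le\frac{3\pi}2C.$$

Since $2\psi/\pi=\beta-1$, we conclude that

$$Q_1/P_1\ge N^{\beta-1}/C. \tag{A.8}$$

*Step 5: conclusion.* Given $q_0,y_1,\dots,y_n$, set $y_j=0$ for $j>n$. This does not change $q_j$ or $v_j$ for $j\le n$, and $\tilde y\in\ell^2$. By (2.2), the map from $\tilde y$ to $\tilde q$ has symbol $P_1/P(e^{-\mathrm i\omega})$, and the map from $\tilde u$ to $\tilde v$ has symbol $Q(e^{-\mathrm i\omega})/Q_1$. Thus (A.4) and (A.5) give

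$$\langle\tilde v,\tilde y\rangle_{\ell^2}=\frac{\langle\tilde u,\Lambda\tilde q\rangle_{\ell^2}}\Theta,\qquad\sum_j\rho^{2j}\|v_j-v_{j-1}\|^2\le\frac4{Q_1^2}\sum_j\rho^{2j}\|u_j-u_{j-1}\|^2.$$

By (A.7) and (A.8), there is an absolute integer $K\ge4$ with $\delta/\Theta\ge1/K$ and $Q_1^2/(4\Theta)\ge N^{\beta-1}/K$. Then (A.2) yields

$$\sum_{j\le n}\rho^{2j}\langle v_j,y_j\rangle\ge\frac1K\sum_{j=1}^n\rho^{2j}\Big[e(q_j)+\frac{N^{\beta-1}}L\|v_j-v_{j-1}\|^2\Big],$$

where we have dropped nonnegative terms on the right.

Let $d_j$ be $\langle v_j,y_j\rangle$ minus $1/K$ times the bracket. For $j\le0$ we have $\langle v_j,y_j\rangle=e(q_0)$. So every partial sum $D_n=\sum_{j=1}^n\rho^{2j}d_j$ is at least $-e(q_0)/(1-\rho^{-2})$. For $n\ge1$, summation by parts gives

$$\sum_{j=1}^nd_j=\rho^{-2n}D_n+\sum_{j=1}^{n-1}(\rho^{-2j}-\rho^{-2j-2})D_j\ge-\frac{e(q_0)}{\rho^2-1}\ge-\frac N2e(q_0).$$

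This is (2.4). The case $n=0$ is trivial. Q.E.D.

## Appendix B

In this appendix we prove Lemma 1. We start from a matrix that is the chain of [20] when $\theta=0$ and resembles that of [22] when $\theta=\pi/2$. We hide it in a random subspace, as in [26], using cutoffs that preserve its angle exactly.

*Step 1: a linear chain.* Write $(1-\zeta)^\beta=\sum_{l\ge0}d_l\zeta^l$, with $d_l=0$ for $l<0$. Define $M_{jl}=-d_{l-j+1}$ for $j,l\ge1$. Row $j$ of $M$ involves only columns $l\ge j-1$. This Toeplitz matrix has symbol

$$f(\omega)=-e^{-\mathrm i\omega}(1-e^{\mathrm i\omega})^\beta=(2\cos\phi)^\beta e^{\mathrm i(2-\beta)\phi},\qquad\phi=\frac{\pi-\omega}2,\quad0<\omega<2\pi.$$

Thus $|\arg f|\le\theta$ and $\operatorname{Re}(1/f)\ge1/4$. It follows that $M$ and its leading sections $M_n$ have angle $\theta$ and are $1/4$-cocoercive. In particular, their norms are at most $4$.

Let $\tau=19\eta<10$, and let $\gamma\in(0,1)$ solve $(1-\gamma)^\beta=\tau\gamma$. Direct substitution shows that $(M+\tau I)(\gamma,\gamma^2,\dots)^T=(1,0,\dots)^T$. We have $\gamma\ge1/40$ and $1-\gamma\le\tau^{1/\beta}$, so

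$$\gamma\ge e^{-C\eta^{1/\beta}}. \tag{B.1}$$

Let $v\in\Re^n$ solve $(M_n+\tau I)v=(1,0,\dots,0)^T$. Since $M+\tau I$ is bounded and strongly monotone, $v$ tends to $(\gamma^l)_{l\ge1}$ in $\ell^2$ as $n\to\infty$. Fix $n$ so large that

$$\sum_{l>j+1}v_l^2\ge\|v\|^2\big(\gamma^{2(j+1)}-\varepsilon'/2\big)\qquad\forall\,j\ge0. \tag{B.2}$$

Also $v_n\ne0$, since otherwise rows $n,n-1,\dots,2$ would force $v=0$.

*Step 2: cutoffs.* Let $u_1,\dots,u_n$ be a uniformly random orthonormal frame in $\Re^d$, and put $s_l=\langle u_l,p\rangle$. Fix a smooth function $\kappa:\Re\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\alpha\in(0,1)$, define $\vartheta>0$ by $2n\vartheta^2=e^{-2/\alpha}$, and set

$$\varphi(x)=\kappa(2+\alpha\log x),\qquad h(s)=s^2\kappa(s^2/\vartheta^2-1),$$

with $\varphi(0)=0$ and $\varphi(\infty)=1$. Define

$$D_1=\varphi(\|p\|^{-2}),\qquad D_j=D_1\,\varphi\Big(\sum_{l\ge j-1}h(s_l)\Big)\quad(2\le j\le n),\qquad\chi_j(p)=D_js_j.$$

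With $\chi'$ denoting the Jacobian of $\chi=(\chi_1,\dots,\chi_n)$, let

$$F(p)=\chi'(p)^TM_n\chi(p)+\eta p.$$

We first check the angle and the cocoercivity of $F$. The scalar functions satisfy

$$|x\varphi'(x)|+|x^2\varphi''(x)|\le C\alpha,\qquad|h'(s)|\le C|s|,\qquad|h''(s)|\le C,\qquad h(s)\ge s^2-2\vartheta^2.$$

Put $t_j^2=\sum_{l\ge\max(1,j-1)}s_l^2$, so that $|s_j|\le t_j\le\|p\|$. If a derivative of $\varphi$ is nonzero at $x=\sum_{l\ge j-1}h(s_l)$, then $x\ge e^{-2/\alpha}$, and hence $t_j^2\le2x$. The chain rule now gives

$$t_j\|\nabla D_j\|+t_j^2\|\nabla^2D_j\|\le C\alpha.$$

Consequently

$$\|\nabla\chi_j-D_ju_j\|\le C\alpha,\qquad t_j\|\nabla^2\chi_j\|\le C\alpha.$$

The shape of row $j$ of $M_n$ gives $|(M_n\chi)_j|\le4t_j$. The Jacobian of $F$ is

$$\chi'^TM_n\chi'+\Big(\eta I+\sum_j(M_n\chi)_j\nabla^2\chi_j\Big),$$

and the sum over $j$ is a symmetric matrix of norm at most $Cn\alpha$.

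Choose $\alpha$ so small that this norm is at most $\eta$ and $\|\chi'\|^2\le2$. The first term of the Jacobian then has angle $\theta$ and is $1/8$-cocoercive. The term in parentheses is symmetric positive semidefinite with norm at most $1$. Their sum has angle $\theta$ and is $1/9$-cocoercive. By integration along segments, $F$ is $1/9$-cocoercive too.

Since $v_n\neq0$, we may decrease $\alpha$ so that every $D_j$ equals $1$ near $p^\circ=\sum_lv_lu_l$. Then $F(p^\circ)+18\eta p^\circ=u_1$ and $\|p^\circ\|=\|v\|$. None of these choices depends on $d$.

*Step 3: each call reveals one direction.* Let $F_j$ be defined like $F$, with the same $\alpha$ and $\vartheta$, but using only $u_1,\dots,u_j$ and $M_j$. For $j\ge n$ put $F_j=F$. The construction shows that

$$F(p)=F_{j+1}(p)\quad\text{if }\|p\|^2\ge e^{2/\alpha},\ \text{ or if }|s_l|<\vartheta\text{ for all }l>j. \tag{B.3}$$

Consider an auxiliary run of the method, with the same internal randomness, in which the $j$th call is answered by $F_{j+1}$. Its $j$th query $p$ is determined by that randomness and $u_1,\dots,u_j$. Given these, each later $u_l$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $s_l^2$ is at most $\|p\|^2/(d-n)$. By (B.3) and Markov's inequality, the two runs differ with probability at most

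$$\frac{n^2e^{2/\alpha}}{\vartheta^2(d-n)}. \tag{B.4}$$

We may assume that $\|\tilde p\|\le\|v\|$, since projecting the output on this ball does not increase its error. The event that the auxiliary run stops after exactly $j$ calls, and its output on that event, are determined by the internal randomness and the vectors $u_l$ with $l\le j+1$. Given these, $\sum_{l>j+1}v_lu_l$ has mean zero. Thus, in the auxiliary run,

$$\mathbb E\|\tilde p-p^\circ\|^2\ge\mathbb E\sum_{l>T+1}v_l^2,$$

where both integrands are taken to be zero if the run does not stop.

Both integrands are at most $4\|v\|^2$. By (B.4), for large $d$ the same inequality holds in the true run up to an error $\varepsilon'\|v\|^2/2$. Together with (B.1) and (B.2), this proves the lemma. Q.E.D.
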